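# Convergence of batch gradient training with smoothing $L_1$ regularization and adaptive momentum: one learning rate for all widths and all initial weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohamed and Albadrani gave a convergence theorem for batch gradient training with smoothing $L_1$ regularization and adaptive momentum (BGTSL$_1$AM). It assumes bounded output weights, and its learning rate shrinks as that bound or the number of hidden neurons grows. Strong convergence also requires a finite stationary set. This paper removes all of these restrictions for the hyperbolic tangent and similar activations, without changing the algorithm. One constant learning rate gives convergence of the whole weight sequence at every width and from every initial point, although the initial curvature can be arbitrarily large. For small smoothing parameters, all but a bounded number of neurons tend exactly to zero. That number, the convergence exponent, and the length of the trajectory after a transient have bounds independent of the width and the initial weights. For a general sigmoidal activation $h$, width $N$ and smoothing parameter $\gamma$, a learning rate of order $(\gamma^{-1}+Nh(0)^2)^{-1}$ works from all initial weights. Periodic orbits show that this order is optimal when $h'(0)\ne0$.

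**Keywords:** Global convergence, Smoothing $L_1$ regularization, Adaptive momentum, Feedforward neural network, Width-independent learning rate, Pruning.

## 1. Introduction

A common way to choose the size of a feedforward neural network (FFNN) is to start with too many neurons and let a penalty remove the unnecessary ones. The $L_1$ penalty is suited to this task, and smoothing it near the origin allows gradient descent training (GDT). The BGTSL$_1$AM algorithm of Mohamed and Albadrani [1] combines such a penalty with an adaptive momentum term.

Theorem 1 of [1] states that the gradient tends to zero (weak convergence) if the activation and its first two derivatives are bounded, the output weights stay bounded, and

$$0<\eta<\frac{1}{(3\lambda/(2\gamma)+C)(1+r)^2}.$$

Here $\eta$ is the learning rate, $\lambda$ the penalty coefficient, $\gamma$ the smoothing parameter and $r$ the momentum factor. If the stationary set is finite, the weights also converge (strong convergence).

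The constant $C$ contains the supremum of the output weights over the run, which itself depends on $\eta$. It also grows with the width, so the guarantee is weakest for the oversized networks that one wants to prune. A sharper curvature estimate cannot remove this dependence, because the curvature really is unbounded.

This paper shows that the training process controls its own curvature. The contributions are as follows.

1. For sigmoidal activations, one learning rate gives convergence from all initial weights. Boundedness is proved, and analytic activations need no assumption on the stationary set.
2. If $h(0)=0$, the same learning rate works at every width. The number of surviving neurons and the convergence estimates are also bounded independently of the width.
3. The dependence on the width and on $\gamma$ has optimal order. The one added hypothesis on the activation, that $th'(t)$ is bounded, cannot be omitted.

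Section 2 reviews earlier work. Section 3 describes the algorithm and states the theorems. Section 4 constructs the examples that prove optimality. Sections 5 and 6 contain the discussion and conclusion. The convergence proofs are in Appendix II.

## 2. Literature review

Wu et al. [2] proved convergence of backpropagation with an adaptively chosen momentum coefficient. The inner-product rule used here is due to Shao and Zheng [3]. Fan et al. [4] combined adaptive momentum with a smoothed penalty, and Kang et al. [5] treated a smoothed group lasso penalty. Mohamed [6] studied the smoothing $L_1$ penalty without momentum. These analyses, like [1], choose the learning rate so that the error decreases at every step.

Zhang et al. [7] proved boundedness of the weights under an $L_2$ penalty. Its restoring force grows with the weights and eventually dominates any bounded gradient. The force of the $L_1$ penalty is at most $\lambda$ per coordinate, so that mechanism is unavailable here.

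Absil et al. [8] used the Łojasiewicz inequality to prove convergence of descent methods without isolated stationary points. Attouch and Bolte [9] derived rates from it, and Bolte et al. [10] proved the version used below. The final step of the present proof follows this established method.

The closest general result is that of Josz et al. [11]. For constant momentum and definable objectives with locally Lipschitz gradients and bounded gradient trajectories, they prove convergence, a uniform length bound and an $O(1/k)$ bound on the smallest gradient norm. Their learning rate and constants depend on the objective, hence on the width, and on a bounded set of initial points. Ibragimov and Jentzen [12] treat many optimizers, assuming bounded trajectories and decaying learning rates. Mu and Klabjan [13] bound the smallest gradient norm of GDT on neural networks without confining the iterates, which may escape to infinity.

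Several other ideas are related. Lewkowycz et al. [14] described a phase in which a large learning rate reduces the curvature. Bounds on the radial component of the gradient appear in dissipativity conditions [15] and in the study of scale-invariant networks [16]. Bounds on the number of neurons at minimizers of penalized problems appear in [17, 18]. To my knowledge, no earlier theorem gives convergence of the weights of this network with one constant learning rate for all widths and all initial weights, even without momentum.

## 3. Methodology

### 3.1 Neural network structure

The network has $M$ inputs, $N$ hidden neurons and one output. Neuron $n$ has incoming weights $w_n\in\mathbb R^M$ and outgoing weight $v_n$. Write

$$w_0=v=(v_1,\dots,v_N),\qquad U=(w_1,\dots,w_N),\qquad \mathcal W=(v,U).$$

The vectors $w_0,w_1,\dots,w_N$ are called blocks. The Euclidean norm is $\|\cdot\|$, the sum of absolute values is $\|\cdot\|_1$, and $t_+=\max(t,0)$.

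For the training set $\{(\xi^l,O^l)\}_{l=1}^L\subset\mathbb R^M\times\mathbb R$, the output on sample $l$ is $h(z_l)$, where

$$z_l=\sum_{n=1}^N v_n\,h(w_n\cdot\xi^l). \tag{1}$$

As in [1], this sum has no normalizing factor depending on $N$.

### 3.2 The BGTSL$_1$AM algorithm

#### 3.2.1 Error function

Let $\lambda>0$ and $0<\gamma\le1$. The smoothing function is

$$f(t)=\begin{cases}|t|,&|t|\ge\gamma,\\[2pt] -\dfrac{t^4}{8\gamma^3}+\dfrac{3t^2}{4\gamma}+\dfrac{3\gamma}{8},&|t|<\gamma.\end{cases} \tag{2}$$

For a vector $x$ of any length, put $P(x)=\sum_i(f(x_i)-f(0))$. Subtracting $f(0)$ does not affect training. The error function is

$$E(\mathcal W)=\tilde E(\mathcal W)+\lambda P(\mathcal W),\qquad \tilde E(\mathcal W)=\frac12\sum_{l=1}^L\big(O^l-h(z_l)\big)^2. \tag{3}$$

At a given $\mathcal W$, set $\rho_l=(h(z_l)-O^l)h'(z_l)$ and $\psi(w)=\sum_l\rho_l\,h(w\cdot\xi^l)$. Then, for $1\le n\le N$,

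$$E_{v_n}=\psi(w_n)+\lambda f'(v_n),\qquad E_{w_n}=v_n\nabla\psi(w_n)+\lambda\nabla P(w_n). \tag{4}$$

The stationary set is $\Theta=\{\mathcal W:\nabla E(\mathcal W)=0\}$.

#### 3.2.2 Weight update

Let $r\in(0,1)$, let $\mathcal W^0,\mathcal W^1$ be arbitrary, and write $\Delta w_n^k=w_n^{k+1}-w_n^k$. For $k\ge1$ and $0\le n\le N$,

$$\Delta w_n^k=-\eta E_{w_n}(\mathcal W^k)+r_n^k\,\Delta w_n^{k-1}, \tag{5}$$

$$r_n^k=\begin{cases}-r\eta\,\dfrac{E_{w_n}(\mathcal W^k)\cdot\Delta w_n^{k-1}}{\|\Delta w_n^{k-1}\|^2},&E_{w_n}(\mathcal W^k)\cdot\Delta w_n^{k-1}<0,\\[6pt]0,&\text{otherwise}.\end{cases} \tag{6}$$

Two notational inconsistencies in [1] are resolved here. The penalty covers both layers, as in the gradient formulas of that paper. Equation 6 uses the previous increment, as in [3] and in the verbal description in [1]. The printed formula there uses the increment that is being defined.

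### 3.3 Propositions and theorems

Following [1], the hypotheses are listed as propositions. A *data constant* is a positive number depending only on $h$, the training set and $\lambda$. In particular, it does not depend on $N,\gamma,r,\eta,\mathcal W^0$ or $\mathcal W^1$.

**Proposition 1.** The activation $h$ is $C^2$, and $|h(t)|$, $|h'(t)|$, $|h''(t)|$ and $|th'(t)|$ are at most some $B\ge1$ for all $t\in\mathbb R$.

**Proposition 2.** With the data constant $C_1$ of Theorem 1,

$$0<\eta\le\frac{1}{(1+r)\left(\dfrac{3\lambda}{2\gamma}+C_1\big(1+Nh(0)^2\big)\right)}. \tag{7}$$

**Proposition 3.** The activation $h$ is real analytic.

Propositions 1 and 3 hold for $\tanh$, $\arctan$, $\operatorname{erf}$ and the logistic function. The first three vanish at zero, so for them Equation 7 does not involve $N$. Define

$$A=B^2\max\{1,\|\xi^1\|,\dots,\|\xi^L\|\}\sum_{l=1}^L(B+|O^l|). \tag{8}$$

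**Theorem 1 (convergence from all initial weights).** *Assume Proposition 1. There are data constants $C_1,C_2$ such that the following statements hold for all $N\ge1$, $\gamma\in(0,1]$, $r\in(0,1)$, all $\eta$ satisfying Proposition 2, and all $\mathcal W^0,\mathcal W^1$.*

*(a) There is an index $1\le k_0\le C_2(1+\|\mathcal W^1\|_1+\|v^1\|^2)/\eta$ such that*

$$E(\mathcal W^{k+1})\le E(\mathcal W^k)-\frac\eta2\|\nabla E(\mathcal W^k)\|^2\qquad(k\ge k_0). \tag{9}$$

*(b) The sequence $\{\mathcal W^k\}$ is bounded, and $\|\nabla E(\mathcal W^k)\|\to0$.*

*(c) If $\Theta$ is countable or Proposition 3 holds, then $\mathcal W^k$ converges to some $\mathcal W^*\in\Theta$. Under Proposition 3, the trajectory has finite length and there is $\theta\in[1/2,1)$ such that*

$$\|\mathcal W^k-\mathcal W^*\|=\begin{cases}O(\sigma^k)\text{ for some }\sigma\in(0,1),&\theta=1/2,\\ O\big(k^{-(1-\theta)/(2\theta-1)}\big),&\theta>1/2.\end{cases} \tag{10}$$

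**Theorem 2 (width-independent bounds and exact pruning).** *In Theorem 1, suppose that $h(0)=0$. Then $k_0$ can be chosen so that the following also hold.*

*(a) The quantities $\sup_{k\ge k_0}P(\mathcal W^k)$ and $\eta\sum_{k\ge k_0}\|\nabla E(\mathcal W^k)\|^2$ are bounded by data constants. If $E(\mathcal W^1)\le E(0)$, then $k_0=1$.*

*(b) If $\gamma<\lambda/A$, then at every cluster point of $\{\mathcal W^k\}$, at most $A^2/\lambda^2$ neurons have $(v_n,w_n)\ne0$.*

*(c) If $\gamma<\lambda/A$ and Proposition 3 holds, then*

$$\eta\sum_{k\ge k_0}\|\nabla E(\mathcal W^k)\|\le\sum_{k\ge k_0}\|\Delta\mathcal W^k\|\le K. \tag{11}$$

*Both $K$ and the exponent $\theta$ in Equation 10 can be chosen to depend only on $h$, the training set, $\lambda$ and $\gamma$.*

Thus, in case (c), at most $k_0+K/(\eta\varepsilon)$ iterates have gradient norm above $\varepsilon$, whatever the width.

**Theorem 3 (optimality).** *Let $\lambda>0$, $\gamma\in(0,1]$ and $r\in(0,1)$.*

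*(a) Let $h$ satisfy Proposition 1, and take $M=1$ with the two samples $(1,h(0))$ and $(-1,h(0))$. If*

$$\eta\left(\frac{3\lambda}{2\gamma}+2Nh(0)^2h'(0)^2\right)>2, \tag{12}$$

*then the algorithm has an orbit of period two on which the gradient is nonzero.*

*(b) Let $h(t)=\sin^2t$, and take $N=M=1$ with the single sample $(1,\lambda+1)$. Then such an orbit exists for every $\eta>0$.*

### 3.4 How does the stabilization work?

The error need not decrease at the start of training, so the proof first uses a different function. It rests on three observations.

First, the radial component of the data gradient in the output block is $v\cdot\tilde E_v=\sum_l\rho_lz_l$. Since $zh'(z)$ is bounded, this is bounded at every width and for all weights. The penalty therefore pulls large output weights inward, even when the data gradient is much larger than the penalty gradient.

Second, the momentum coefficient in Equation 6 is unbounded, but the momentum term makes up at most half of the length of a step. An outward component inherited from earlier steps is therefore damped geometrically.

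Third, if $h(0)=0$, a large data gradient in the output block requires many active hidden neurons. Each of them loses penalty unless its outgoing weight sustains it.

Lemmas I–III combine these observations to show that every run enters, and then stays in, a region of bounded curvature.

## 4. Results

This section proves Theorem 3 with two exact examples. Both use the following fact. Suppose that plain GDT alternates between two points. Then $\Delta w_n^{k-1}=\eta E_{w_n}(\mathcal W^k)$ in every block, so Equation 6 gives $r_n^k=0$. The same two points therefore form an orbit of BGTSL$_1$AM.

### 4.1 Constant function approximation problem

Take the data of Theorem 3(a), and consider weights with $w_n=0$ and $v_n=x$ for all $n\ge1$. Then $z_1=z_2=Nh(0)x$ and $\rho_1=\rho_2$. The inputs have opposite signs, so all hidden gradients vanish. Each output derivative equals

$$q(x)=2h(0)\big(h(z)-h(0)\big)h'(z)+\lambda f'(x),\qquad z=Nh(0)x.$$

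On this line, GDT is the map $\varphi(x)=x-\eta q(x)$. We have $\varphi(0)=0$, and Equation 12 says that $\varphi'(0)<-1$. Hence $\varphi(x)<0$ and $\varphi(\varphi(x))>x$ for small $x>0$.

By Proposition 1, $q$ is bounded and $q(x)\to\lambda$ as $x\to+\infty$. Hence $\varphi(\varphi(x))<x$ for large $x$.

Let $x_1$ be the smallest positive solution of $\varphi(\varphi(x))=x$. The map $\varphi$ has no zero in $(0,x_1]$, since a zero would give $\varphi(\varphi(x))=0<x$. Thus $\varphi(x_1)<0<x_1$, and $x_1$ has period exactly two. This proves Theorem 3(a). ∎

### 4.2 Oscillating activation problem

Take the data of Theorem 3(b). If $\eta>3/\lambda$, the gradients at $(v,w)=(\pm\eta\lambda/2,0)$ are $(\pm\lambda,0)$, and these two points form a cycle.

Suppose that $\eta\le3/\lambda$. For $w\in(\pi/2,\pi)$, put

$$v=\frac{(2w-\eta\lambda)|\tan w|}{2\eta\lambda},\qquad z=v\sin^2w,\qquad \rho=(\sin^2z-\lambda-1)\sin2z.$$

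As $w\downarrow\pi/2$, both $v$ and $z$ tend continuously to infinity. For $v>\gamma$ we have $E_v=\rho\sin^2w+\lambda$. This is positive when $z\in\pi\mathbb Z$. It is negative when $z\in\pi/4+\pi\mathbb Z$ and $w$ is close to $\pi/2$.

Consequently $E_v=0$ for some $w$ with $v>\gamma$. At that point,

$$E_w=v\rho\sin2w+\lambda=\frac{2\lambda v}{|\tan w|}+\lambda=\frac{2w}{\eta}.$$

Since $E$ is even in $w$, GDT alternates between $(v,w)$ and $(v,-w)$. This proves Theorem 3(b). ∎

## 5. Discussion

Table 1 compares the theorems for $h=\tanh$ and $\gamma\le1$ with $\gamma<\lambda/A$.

**Table 1** Comparison with the earlier convergence theorem

| | Theorem 1 of [1] | Theorems 1 and 2 |
|---|---|---|
| Bounded weights | Assumed for the output layer | Proved |
| Learning rate depends on the weights | Yes | No |
| Learning rate depends on the width | Yes | No |
| Finite stationary set | Needed for strong convergence | Not needed |
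| Convergence rate | None | Exponent independent of the width |
| Surviving neurons | No bound | At most $A^2/\lambda^2$ |

The result goes beyond any condition that bounds the product of the learning rate and the largest curvature along the run. For example, take $h=\tanh$, $v=0$ and $w_1=\dots=w_N=w$ with $w\cdot\xi^1\ne0$. The Hessian there has an eigenvalue at least $N\tanh^2(w\cdot\xi^1)$. With $\eta$ fixed, the product tends to infinity with $N$, yet the run from this point converges for every $N$.

For the data of Section 4.1 and $h'(0)\ne0$, Theorems 1 and 3(a) match up to data constants. The largest interval $(0,\bar\eta)$ of learning rates that give weak convergence from all initial weights has

$$\bar\eta\asymp\big(\gamma^{-1}+Nh(0)^2\big)^{-1}.$$

Among activations satisfying Proposition 1 and $h'(0)\ne0$, a width-independent learning rate therefore exists for every training set exactly when $h(0)=0$. This separates the hyperbolic tangent from the logistic function.

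The activation in Theorem 3(b) is analytic, vanishes at zero and satisfies the activation hypotheses of [1]. So the bound on $th'(t)$ cannot simply be dropped.

The constants have not been optimized. For a narrow network with small weights, Equation 7 may be more restrictive than a condition based on the actual curvature. The limit is proved to be stationary, and it is not claimed to be a minimizer. It is nonzero whenever $h(0)=0$ and $E(\mathcal W^1)<E(0)$, by Theorem 2(a).

## 6. Conclusion and future work

For analytic sigmoidal activations vanishing at zero, BGTSL$_1$AM converges with one constant learning rate at every width and from every initial point. For small $\gamma$, it prunes all but a bounded number of neurons exactly in the limit, although the penalty is smooth. For the logistic activation, independence of the initial weights persists, but the learning rate must in general be of order $1/N$ or smaller.

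Two questions remain. One is whether the width-independent result extends to several hidden layers. The other is whether this momentum rule avoids saddle points from almost all initial weights.

## Appendix I

| No. | Abbreviation | Description |
|---|---|---|
| 1 | BGTSL$_1$AM | Batch gradient training with smoothing $L_1$ regularization and adaptive momentum |
| 2 | FFNN | Feedforward neural network |
| 3 | GDT | Gradient descent training |

## Appendix II

Proposition 1 is assumed throughout. The letter $C$ denotes a data constant that may change between occurrences. Numbered constants stay fixed. We also assume

$$\eta\le1,\qquad \eta(1+r)\frac{3\lambda}{2\gamma}\le1. \tag{13}$$

Both inequalities follow from Equation 7 when $C_1\ge1$.

**Bounds for the data term.** We have $\sum_l|\rho_l|\le B\sum_l(B+|O^l|)$ and $\sum_nv_n\psi(w_n)=\sum_l\rho_lz_l$. Proposition 1 therefore gives, for all $\mathcal W$ and $w$,

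$$|\psi(w)|\le A,\quad\|\nabla\psi(w)\|\le A,\quad|w\cdot\nabla\psi(w)|\le A,\quad\Big|\sum_nv_n\psi(w_n)\Big|\le A. \tag{14}$$

If $h(0)=0$, then $\psi(0)=0$. With $y_n=(v_n,w_n)$, it follows that

$$|\psi(w)|\le A\min(1,\|w\|),\qquad\|\tilde E_{y_n}\|\le A\|y_n\|. \tag{15}$$

The first two derivatives of $z\mapsto\frac12(O^l-h(z))^2$ are bounded. Also,

$$\|\nabla z_l\|^2\le\sum_nh(w_n\cdot\xi^l)^2+C\|v\|^2.$$

The matrix $\nabla^2z_l$ is block diagonal in the variables $y_n$, so its norm is at most $C(1+\|v\|)$. Hence, for any value of $h(0)$,

$$\|\nabla^2\tilde E(\mathcal W)\|\le C\Big(1+\|v\|^2+Nh(0)^2+\sum_{n=1}^N\min(1,\|w_n\|^2)\Big). \tag{16}$$

**Bounds for the penalty.** The function $f$ is even, convex and $C^2$. It satisfies $f''\le3/(2\gamma)$ and $\min(1,|t|/\gamma)\le|f'(t)|\le1$. Define

$$m(x)=\sum_i\min(x_i^2,|x_i|)=\sum_i\frac{x_i^2}{\max(1,|x_i|)}.$$

Since $\gamma\le1$, the following hold in every dimension:

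$$\min(\|x\|^2,\|x\|)\le m(x)\le\|x\|^2,\qquad m(x)\le x\cdot\nabla P(x),\qquad \tfrac12m(x)\le P(x)\le\|x\|_1, \tag{17}$$

$$\|x\|\le1+2P(x),\qquad\|\nabla P(x)\|\ge\min(1,\|x\|/\gamma),\qquad P(x)\le\max(1,\|x\|)\|\nabla P(x)\|^2. \tag{18}$$

The last inequality follows from $f(t)-f(0)\le tf'(t)$ and $|t|\le\max(1,|t|)|f'(t)|$.

**Bounds for a step.** Fix a block and call it $x^k$. Let $p^k$ be minus the gradient of $E$ in that block, and let $d^k=x^{k+1}-x^k$. Put $u^k=d^{k-1}/\|d^{k-1}\|$, with $u^k=0$ if $d^{k-1}=0$. Equations 5 and 6 become

$$d^k=\eta p^k+r\eta t_ku^k,\qquad t_k=(p^k\cdot u^k)_+\le\|p^k\|.$$

Omitting the index, $p\cdot d=\eta(\|p\|^2+rt^2)$ and $\|d\|^2=\eta^2(\|p\|^2+(2r+r^2)t^2)$. Therefore

$$\eta\|p\|\le\|d\|\le2\eta\|p\|,\quad p\cdot d\ge\eta\|p\|^2,\quad\|d\|^2\le\eta(1+r)\,p\cdot d,\quad r\eta t\le\tfrac12\|d\|. \tag{19}$$

The first lemma treats the data gradient as a perturbation of descent on the penalty.

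**Lemma I.** *For any block, write $p^k=-\lambda\nabla P(x^k)-b^k$. Then*

$$P(x^{k+1})-P(x^k)\le-\frac{\eta}{8\lambda}\|p^k\|^2-\frac{\lambda\eta}{16}\|\nabla P(x^k)\|^2+\frac{5\eta}{\lambda}\|b^k\|^2. \tag{20}$$

**Proof.** Taylor's formula and Equations 13 and 19 give

$$\begin{aligned}\lambda\big(P(x+d)-P(x)\big)&\le-p\cdot d-b\cdot d+\frac{3\lambda}{4\gamma}\|d\|^2\\&\le-\frac\eta2\|p\|^2+2\eta\|b\|\|p\|\\&\le-\frac\eta4\|p\|^2+4\eta\|b\|^2.\end{aligned}$$

Apply $\|p\|^2\ge\frac12\lambda^2\|\nabla P(x)\|^2-\|b\|^2$ to half of the negative term, and divide by $\lambda$. ∎

The second lemma shows that the momentum cannot defeat an inward radial force.

**Lemma II.** *Let $R>0$. Suppose that a block satisfies, for $j\le k<j'$,*

$$\|x^k\|>R\ \Longrightarrow\ x^k\cdot p^k\le-\frac\lambda2\|x^k\|. \tag{21}$$

*Define*

$$g^k=\Big(1-\frac R{\|x^k\|}\Big)_+x^k,\qquad\tau_k=(g^k\cdot u^k)_+,\qquad D_k=\tfrac12\|g^k\|^2+\tfrac12\tau_k^2,$$

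*with $g^k=0$ when $x^k=0$. Then, for $j\le k<j'$,*

$$D_{k+1}\le D_k+\eta\,g^k\cdot p^k+7\eta^2\|p^k\|^2. \tag{22}$$

*If also $\|p^k\|\le G$ on this interval, where $G\ge1$, then*

$$\|x^k\|\le R+C\eta G^2\qquad\text{for }\ j+\frac{8\|x^j\|}{\lambda\eta}\le k\le j'. \tag{23}$$

**Proof.** The map $x\mapsto(1-R/\|x\|)_+x$ is the gradient of half the squared distance to the ball of radius $R$. It is 1-Lipschitz.

Equation 21 gives $g^k\cdot p^k\le-\frac\lambda2\|g^k\|\le0$. By Equation 19,

$$g^k\cdot d^k\le\eta\,g^k\cdot p^k+\tfrac12\tau_k\|d^k\|.$$

In particular $g^k\cdot u^{k+1}\le\tau_k/2$, also when $d^k=0$. The Lipschitz property then gives $\tau_{k+1}\le\tau_k/2+\|d^k\|$. Hence

$$\begin{aligned}D_{k+1}&\le\tfrac12\|g^k\|^2+g^k\cdot d^k+\tfrac12\|d^k\|^2+\tfrac12\big(\tfrac12\tau_k+\|d^k\|\big)^2\\&\le\tfrac12\|g^k\|^2+\eta\,g^k\cdot p^k+\tfrac18\tau_k^2+\tau_k\|d^k\|+\|d^k\|^2\\&\le D_k+\eta\,g^k\cdot p^k+\tfrac53\|d^k\|^2.\end{aligned}$$

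The last step uses $\tau\|d\|\le\frac38\tau^2+\frac23\|d\|^2$. Since $\|d^k\|\le2\eta\|p^k\|$, Equation 22 follows.

For the second assertion, note that $D_k\le\|g^k\|^2$. Thus

$$D_{k+1}\le D_k-\tfrac12\lambda\eta\sqrt{D_k}+7\eta^2G^2.$$

Put $s=28\eta G^2/\lambda$. If $\sqrt{D_k}\ge s$, then $D_{k+1}\le D_k-\frac14\lambda\eta\sqrt{D_k}$. Concavity of the square root gives $\sqrt{D_{k+1}}\le\sqrt{D_k}-\lambda\eta/8$. If $\sqrt{D_k}<s$, then $\sqrt{D_{k+1}}\le s+3\eta G$. By induction,

$$\sqrt{D_k}\le\max\Big\{\|x^j\|-\frac{\lambda\eta(k-j)}8,\ s+3\eta G\Big\}.$$

Equation 23 follows from $\|x^k\|\le R+\sqrt{2D_k}$ and $G\ge1$. ∎

**Application to the two layers.** Put $R_0=\max(1,2A/\lambda)$. In the output block, Equations 4, 14 and 17 give $v\cdot p\le A-\lambda m(v)$. Therefore

$$\|v\|>R_0\ \Longrightarrow\ v\cdot p\le-\frac\lambda2m(v)\le-\frac\lambda2\|v\|. \tag{24}$$

So Equation 21 always holds for the output block with $R=R_0$.

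In a hidden block, $w_n\cdot p\le A|v_n|-\lambda m(w_n)$. On any interval where $|v_n^k|\le V$ with $V\ge1$, Lemma II therefore applies with

$$R=R_0V,\qquad G=\lambda\sqrt M+AV. \tag{25}$$

The next lemma is the main step.

**Lemma III.** *Suppose that $h(0)=0$. There are data constants $\eta_0,C_2,C_3$ with the following property. If $\eta\le\eta_0$ and Equation 13 holds, then $P(\mathcal W^k)\le C_3$ for all $k\ge k_0$, for some*

$$k_0\le C_2\big(1+\|\mathcal W^1\|_1+\|v^1\|^2\big)/\eta.$$

**Proof.** Put $c_0=\lambda/16$.

*Step 1: the hidden penalty.* In hidden block $n$ we have $\|b\|\le A|v_n|$. If $|v_n|\le1$, Lemma I gives

$$P(w_n+d)-P(w_n)+c_0\eta\|\nabla P(w_n)\|^2\le C\eta v_n^2.$$

If $|v_n|>1$, use $\|\nabla P\|\le\sqrt M$ on $\mathbb R^M$. The same left side is then at most

$$2\eta\sqrt M\big(\lambda\sqrt M+A|v_n|\big)+c_0\eta M\le C\eta|v_n|.$$

Summing over the neurons gives a data constant $C_4$ such that

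$$P(U^{k+1})-P(U^k)\le-c_0\eta\|\nabla P(U^k)\|^2+C_4\eta\,m(v^k). \tag{26}$$

*Step 2: the output block.* In this step and the next, $p^k$, $b^k$, $g^k$ and $D_k$ refer to the output block with $R=R_0$. By Equations 15 and 18,

$$\|b^k\|^2\le A^2\sum_n\min(1,\|w_n^k\|^2)\le A^2\|\nabla P(U^k)\|^2.$$

Lemma I gives

$$P(v^{k+1})-P(v^k)\le-\frac\eta{8\lambda}\|p^k\|^2-c_0\eta\|\nabla P(v^k)\|^2+\frac{5A^2}\lambda\eta\|\nabla P(U^k)\|^2. \tag{27}$$

If $\|v^k\|\ge2R_0$, Equation 24 gives $g^k\cdot p^k\le-\lambda m(v^k)/4$. Otherwise $g^k\cdot p^k\le0$ and $m(v^k)\le4R_0^2$. In both cases Equation 22 yields

$$D_{k+1}-D_k\le-\frac\lambda4\eta\,m(v^k)+\lambda R_0^2\eta+7\eta^2\|p^k\|^2. \tag{28}$$

*Step 3: the combined function.* Define

$$\Psi_k=P(v^k)+K_1P(U^k)+K_2D_k,$$

where

$$K_1=1+\frac{5A^2}{\lambda c_0},\qquad K_2=1+\frac{4(K_1C_4+c_0)}\lambda.$$

Require $\eta_0\le1/(56\lambda K_2)$. Add Equation 27, $K_1$ times Equation 26 and $K_2$ times Equation 28. The total coefficient of $\|p^k\|^2$ is nonpositive. With $C_5=\lambda R_0^2K_2$, we obtain

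$$\Psi_{k+1}-\Psi_k\le-c_0\eta\big(m(v^k)+\|\nabla P(\mathcal W^k)\|^2\big)+C_5\eta. \tag{29}$$

The definition of $\Psi_k$ and Equations 17 and 18 also give

$$P(\mathcal W^k)\le\Psi_k,\qquad\|v^k\|\le R_0+\sqrt{2\Psi_k},\qquad\|w_n^k\|\le1+2\Psi_k, \tag{30}$$

and $\Psi_1\le C(\|\mathcal W^1\|_1+\|v^1\|^2)$.

If the bracket in Equation 29 is at least $(C_5+1)/c_0$, then $\Psi_{k+1}\le\Psi_k-\eta$. Otherwise, Equations 17 and 18 bound $\|v^k\|$, $D_k$ and $P(v^k)$ by data constants. They also give $P(U^k)\le C(1+\max_{n\ge1}\|w_n^k\|)$. Since $\Psi_{k+1}\le\Psi_k+C_5$, in either case

$$\Psi_{k+1}\le\max\Big\{\Psi_k-\eta,\ C\big(1+\max_{n\ge1}\|w_n^k\|\big)\Big\}. \tag{31}$$

*Step 4: halving.* Suppose that $\Psi_j\le S$, where $S\ge1$. Put

$$j_1=j+\Big\lceil\frac{24S}{\lambda\eta}\Big\rceil.$$

By Equation 29, $\Psi$ grows by at most $C_5\eta$ per step. Hence $\Psi_{j_1}\le C_6S$ for a data constant $C_6$. Put $j_2=j_1+\lceil C_6S/\eta\rceil$. For the same reason, there is a data constant $C_7$ such that

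$$j_2-j\le C_7S/\eta,\qquad\Psi_k\le C_7S\quad(j\le k\le j_2). \tag{32}$$

Equation 30 now gives $\|v^k\|\le C\sqrt S$ on this whole interval, and $\|w_n^j\|\le3S$. Apply Lemma II to each hidden block, using Equation 25 with $V=C\sqrt S$. This gives

$$\max_{n\ge1}\|w_n^k\|\le C(\sqrt S+\eta S)\qquad(j_1\le k\le j_2).$$

Iterating Equation 31 from $j_1$ to $j_2$, we obtain a data constant $C_8\ge1$ with

$$\Psi_{j_2}\le\max\big\{\Psi_{j_1}-\eta(j_2-j_1),\ C_8(\sqrt S+\eta S)\big\}=C_8(\sqrt S+\eta S).$$

Require also $\eta_0\le1/(4C_8)$, and put $S_*=16C_8^2$. Then $S\ge S_*$ implies $\Psi_{j_2}\le S/2$.

*Step 5: iteration.* Start with $j=1$ and $S=\max(\Psi_1,S_*)$. Repeat Step 4, each time replacing $j$ by $j_2$ and $S$ by $\max(S/2,S_*)$.

By Equation 32 and a geometric sum, the value $S=S_*$ is reached at an index $k_0\le1+2C_7\max(\Psi_1,S_*)/\eta$. This has the required size. On every later interval, Equation 32 gives $\Psi_k\le C_7S_*$. Take $C_3=C_7S_*$. ∎

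The last lemma uses the Łojasiewicz inequality in the following form [10, Theorem 3.1]. If $F:\mathbb R^d\to\mathbb R$ is $C^1$ and subanalytic, and $\nabla F(a)=0$, then

$$|F(x)-F(a)|^\theta\le\kappa\|\nabla F(x)\|$$

near $a$, for some $\kappa>0$ and $\theta\in[1/2,1)$. The same inequality holds trivially near a nonstationary point.

**Lemma IV.** *Assume Proposition 3.*

*(a) For each width and each compact set $\Omega$ of weights, there are a finite nonempty set $\Lambda\subset\mathbb R$ and numbers $\theta\in[1/2,1)$ and $\kappa>0$ such that*

$$\operatorname{dist}(E(\mathcal W),\Lambda)^\theta\le\kappa\|\nabla E(\mathcal W)\|\qquad(\mathcal W\in\Omega). \tag{33}$$

*(b) If $h(0)=0$, $\gamma<\lambda/A$ and $\Omega=\{P\le C_3\}$, where $C_3$ is any data constant, then $\Lambda,\theta,\kappa$ can be chosen independently of $N$.*

**Proof.** (a) The function $E$ is $C^2$. It agrees with an analytic function on each of finitely many polyhedra, so it is subanalytic. Cover $\Omega$ by finitely many neighborhoods on which the Łojasiewicz inequality holds and $E$ differs from its value at the center by at most one. Let $\Lambda$ consist of the values at the centers, and take the largest exponent and constant.

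(b) In this proof $C_\gamma$ may depend on $\gamma$ as well as on the data, but not on $N$. Let $\mathcal W\in\Omega$. Call neuron $n$ small if $\|y_n\|\le\gamma$.

Every other neuron has $P(y_n)\ge\gamma^2/2$. So there are at most $N_1=\lceil2C_3/\gamma^2\rceil$ neurons that are not small. For a small neuron, Equations 15 and 18 give

$$\|E_{y_n}(\mathcal W)\|\ge(\lambda/\gamma-A)\|y_n\|.$$

Let $y$ collect the weights of all small neurons. Then

$$\|y\|\le C_\gamma\|\nabla E(\mathcal W)\|,\qquad\|y\|\le1+2C_3. \tag{34}$$

Delete the small neurons, and add zero neurons to obtain a network $\mathcal W'$ of width $N_1$. Since $h(0)=0$, a zero neuron contributes nothing to $E$ or to its gradient. Moreover, $P(\mathcal W')\le C_3$.

The deletion changes each $z_l$ by at most $C\sum_{\text{small}}|v_n|\|w_n\|\le C\|y\|^2$. It therefore changes each $\rho_l$ by at most $C\|y\|^2$. It changes $P$ by at most $3\|y\|^2/(4\gamma)$. The derivatives of $z_l$ with respect to the retained neurons are unchanged, and their joint norm is at most $C$. Consequently,

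$$|E(\mathcal W)-E(\mathcal W')|\le C_\gamma\|y\|^2,\qquad\|\nabla E(\mathcal W')\|\le\|\nabla E(\mathcal W)\|+C\|y\|^2.$$

Take $\Lambda$ and $\theta$ from part (a) for the single width $N_1$ and the compact set $\{P\le C_3\}$. Then

$$\operatorname{dist}(E(\mathcal W),\Lambda)^\theta\le C_\gamma\big(\|\nabla E(\mathcal W)\|+\|y\|^2+\|y\|^{2\theta}\big).$$

Since $2\theta\ge1$, Equation 34 bounds the right side by $C_\gamma\|\nabla E(\mathcal W)\|$. ∎

**Proof of Theorem 1.** (a) We first find a convex set $\Omega$ that contains all iterates from $k_0$ onward and on which

$$\|\nabla^2\tilde E\|\le C_9\big(1+Nh(0)^2\big) \tag{35}$$

for a data constant $C_9$.

Suppose that $h(0)=0$. Require $C_1\ge\max(1,1/\eta_0)$, so that Lemma III applies, and take $\Omega=\{P\le C_3\}$. On this set, $\|v\|\le1+2C_3$ and $\sum_n\min(1,\|w_n\|^2)\le2C_3$. Equation 16 gives Equation 35.

Suppose that $h(0)\ne0$. Require $C_1\ge1$, so that $\eta N\le h(0)^{-2}$. Apply Lemma II to the output block with $R=R_0$ and $G=(A+\lambda)\sqrt N$. It gives $\|v^k\|\le C$ for all

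$$k\ge k_0=1+\Big\lceil\frac{8\|v^1\|}{\lambda\eta}\Big\rceil.$$

Take $\Omega=\{\|v\|\le C\}$. The sum in Equation 16 is at most $N$, and $h(0)^{-2}$ is a data constant. So Equation 35 holds again.

In neither case does $C_9$ depend on $C_1$. We may therefore require $C_1\ge C_9$.

Let $p^k$ and $d^k$ now denote the full negative gradient and the full step. The first three bounds in Equation 19 remain valid after summation over the blocks. For $k\ge k_0$, the segment from $\mathcal W^k$ to $\mathcal W^{k+1}$ lies in $\Omega$. Taylor's formula and Equation 7 give

$$\begin{aligned}E(\mathcal W^{k+1})-E(\mathcal W^k)&\le-p^k\cdot d^k+\frac12\Big(\frac{3\lambda}{2\gamma}+C_1(1+Nh(0)^2)\Big)\|d^k\|^2\\&\le-\frac12\,p^k\cdot d^k\le-\frac\eta2\|p^k\|^2.\end{aligned}$$

(b) Since $E\ge\lambda P$, Equations 9 and 18 show that the sequence is bounded. Summing Equation 9 gives

$$\eta\sum_{k\ge k_0}\|\nabla E(\mathcal W^k)\|^2\le2E(\mathcal W^{k_0}). \tag{36}$$

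Thus the gradient tends to zero.

(c) By Equation 19, the increments tend to zero. The cluster set of a bounded sequence with vanishing increments is connected, and here it lies in $\Theta$. If $\Theta$ is countable, the cluster set is a single point.

Now assume Proposition 3. Apply Lemma IV to a compact set containing the iterates with $k\ge k_0$. Write $E_k=E(\mathcal W^k)$, and define

$$\Phi(t)=\int_0^t\operatorname{dist}(s,\Lambda)^{-\theta}\,ds.$$

The integral is finite because $\Lambda$ is finite and $\theta<1$.

Let $G\ge1$ bound $\|p^k\|$ for $k\ge k_0$, and put $\kappa'=\kappa+G^{2\theta-1}$. By Equation 9, the interval $[E_k-\eta\|p^k\|^2/2,\,E_k]$ lies in $[E_{k+1},E_k]$. For $s$ in this interval,

$$\operatorname{dist}(s,\Lambda)^\theta\le\kappa\|p^k\|+\|p^k\|^{2\theta}\le\kappa'\|p^k\|.$$

It follows that

$$\Phi(E_k)-\Phi(E_{k+1})\ge\frac{\eta\|p^k\|}{2\kappa'}\ge\frac{\|d^k\|}{4\kappa'},$$

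which is also true when $p^k=0$. With $E_\infty=\lim E_k$, summation gives

$$\sum_{i\ge k}\|d^i\|\le4\kappa'\big(\Phi(E_k)-\Phi(E_\infty)\big)\qquad(k\ge k_0). \tag{37}$$

So the trajectory has finite length and converges. Its limit is stationary by (b).

Equation 33 and (b) show that $E_\infty\in\Lambda$. Hence $e_k=E_k-E_\infty$ equals $\operatorname{dist}(E_k,\Lambda)$ for large $k$. Equations 9, 33 and 37 then give

$$e_{k+1}\le e_k-\frac\eta{2\kappa^2}e_k^{2\theta},\qquad\|\mathcal W^k-\mathcal W^*\|\le\frac{4\kappa'}{1-\theta}e_k^{1-\theta}.$$

If some such $e_k$ vanishes, the sequence is constant from then on. Otherwise, $e_k$ decays geometrically when $\theta=1/2$. When $\theta>1/2$, convexity of $t\mapsto t^{1-2\theta}$ gives

$$e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge\frac{(2\theta-1)\eta}{2\kappa^2},$$

so $e_k=O(k^{-1/(2\theta-1)})$. This proves Equation 10. ∎

**Proof of Theorem 2.** (a) Lemma III bounds $P(\mathcal W^k)$ for $k\ge k_0$. The term $\tilde E$ is bounded by a data constant everywhere, so $E(\mathcal W^{k_0})\le C$. Equation 36 gives the second bound.

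Suppose that $E(\mathcal W^k)\le E(0)$ for some $k\ge1$. Then $P(\mathcal W^k)\le E(0)/\lambda\le C$. Summing Lemma I over all blocks and using Equations 15 and 18 gives

$$P(\mathcal W^{k+1})\le P(\mathcal W^k)+\frac{5A^2}\lambda\|\mathcal W^k\|^2\le C.$$

Enlarge $C_3$ to exceed these constants before choosing $C_9$ and $C_1$. Both iterates then lie in $\Omega$, so the inequality in Equation 9 holds at this step. By induction, $E(\mathcal W^1)\le E(0)$ allows $k_0=1$.

(b) Every cluster point is stationary. At a stationary point, Equations 4 and 14 give

$$\lambda\sum_nv_nf'(v_n)=-\sum_nv_n\psi(w_n)\le A.$$

All terms on the left are nonnegative. A neuron with $|v_n|\ge\lambda/A>\gamma$ contributes at least $\lambda^2/A$. So there are at most $A^2/\lambda^2$ such neurons.

For any other neuron, Equations 4, 14 and 18 give

$$\lambda\min(1,\|w_n\|/\gamma)\le A|v_n|<\lambda.$$

Hence $\|w_n\|\le(\gamma A/\lambda)|v_n|<\gamma$. Equations 4 and 15 then give

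$$\lambda\min(1,|v_n|/\gamma)\le A\|w_n\|<\lambda.$$

Therefore $|v_n|\le(\gamma A/\lambda)\|w_n\|\le(\gamma A/\lambda)^2|v_n|$. Since $\gamma A/\lambda<1$, both $v_n$ and $w_n$ are zero.

(c) In the proof of Theorem 1(c), use $\Omega=\{P\le C_3\}$ with the width-independent $\Lambda,\theta,\kappa$ of Lemma IV(b). On this set,

$$\|\nabla E(\mathcal W)\|\le\Big(A+\frac{3\lambda}{2\gamma}\Big)\|\mathcal W\|\le\Big(A+\frac{3\lambda}{2\gamma}\Big)(1+2C_3).$$

So $\kappa'$ can also be chosen to depend only on $h$, the training set, $\lambda$ and $\gamma$. Since $0\le E_\infty\le E_{k_0}\le C$, Equation 37 gives the upper bound in Equation 11 with $K=4\kappa'\Phi(C)$. The other inequality in Equation 11 follows from Equation 19. ∎
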